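# Classification-Calibration of Gamma-Phi Losses Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A pair of univariate functions $(\gamma,\phi)$ defines a Gamma-Phi loss for every number of classes. Wang and Scott gave smoothness conditions under which all of these losses are classification-calibrated. We show that no computable criterion can complete their result to a characterization. Calibration is undecidable for piecewise quadratic $\gamma$ and $\phi$ with rational data and a bounded number of pieces, even when their conditions fail at just one point. For a given number of classes, the problem is coNP-hard. Among the losses that do satisfy their conditions, it is undecidable whether the best regret bound is linear or of square-root order.

## 1 Introduction

In classification with $k\ge2$ labels, one seeks a classifier with small probability of error under an unknown distribution on $\mathcal X\times[k]$. Most methods fit a score function $f:\mathcal X\to\mathbb R^k$ by minimizing a surrogate risk, and predict the label with the highest score. This is sound for all distributions exactly when the surrogate loss is *classification-calibrated* (Zhang, 2004; Tewari and Bartlett, 2007).

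For two labels and a convex margin loss, calibration can be read off from the loss: its derivative at zero must exist and be negative (Bartlett et al., 2006). A recurring aim of the multiclass theory is to find tests of this kind. The Gamma-Phi losses are a natural place to look. They include the cross entropy, the multiclass exponential loss and the nonconvex sigmoid loss, and each is specified for all $k$ by two monotone functions of one variable.

Wang and Scott (2023) proved calibration when $\gamma$ is unbounded with a continuous positive derivative, and $\phi$ is differentiable with $\phi'(0)<0$. They also showed that one zero of $\gamma'$ can destroy calibration, which refuted a condition suggested by Pires and Szepesvári (2016). This leaves open which Gamma-Phi losses are calibrated. They further asked for concrete regret bounds. We show that no algorithm can determine either the calibrated losses or their optimal regret rates.

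### 1.1 Our contributions

From any instance of the Post correspondence problem we build Gamma-Phi losses whose behavior changes at $3n+10$ classes, where $n$ is the length of the shortest solution (Theorem 3.2). The consequences are as follows (Corollary 3.3).

1. It is undecidable whether a piecewise quadratic Gamma-Phi loss is calibrated for all $k$. This remains so if the only departure from the conditions of Wang and Scott is one zero of $\gamma'$, or two corners of $\phi$.
2. Calibration for a given $k$ is coNP-hard. The first $k$ at which calibration fails has no computable bound.
3. Under the conditions of Wang and Scott, it is undecidable whether the regret bound is linear for every $k$.

The two alternatives that cannot be told apart are quite different. In one, the excess 01-risk is at most three times the excess surrogate risk, for every $k$. In the other, for the losses in item 1, no rule for converting scores to labels is consistent.

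### 1.2 Related works

Gamma-Phi losses come from multiclass boosting (Beijbom et al., 2014; Saberian and Vasconcelos, 2019). The closest work is Wang and Scott (2023). The way in which a zero of $\gamma'$ holds two scores in a tie is taken from their counterexample. That example already fails for two classes. Our task is to make the tie optimal only when a given computation halts.

**Criteria for calibration.** Tewari and Bartlett (2007) characterize calibration geometrically for a fixed $k$. Wang and Scott (2024) note that the resulting conditions are hard to verify, and give sufficient conditions for a class of margin losses. Simpler criteria are known for polyhedral losses (Finocchiaro et al., 2019) and for differentiable convex losses (Khurana et al., 2025).

**Regret bounds.** Consistent polyhedral losses have linear bounds, while broad classes of smooth losses have only square-root bounds (Frongillo and Waggoner, 2021; Mao et al., 2024). Linear bounds also hold for the pairwise ramp loss (Awasthi et al., 2022) and for some smooth losses (Mohri and Zhong, 2026).

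**Undecidability.** Ben-David et al. (2019) obtained a set-theoretic independence result for learnability, by unrelated methods. Our plan, in which a trivial ground state competes with one that records a computation, follows work on the spectral gap (Cubitt et al., 2015; Bausch et al., 2020). We encode words by numbers as in Paterson (1970), and turn an equality test into a strict inequality as in Blondel and Canterini (2003). The deletion step in Lemma 6.2 is a stability argument of the kind used for pair potentials (Ruelle, 1969).

### 1.3 Notations

We write $[k]=\{1,\dots,k\}$, and $\Delta^k$ for the set of probability vectors in $\mathbb R^k$. A vector $\mathbf v$ is *sorted* if $v_1\ge\dots\ge v_k$. Its *gaps* are then the numbers $v_j-v_{j+1}$. The length of a word $a$ is $|a|$, and $\mathbb I$ is the indicator function.

## 2 Background

**Definition 2.1.** Let $\gamma:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ be non-decreasing and $\phi:\mathbb R\to\mathbb R_{\ge0}$ non-increasing. The *Gamma-Phi loss* $\mathcal L=\mathcal L^{\gamma,\phi}$ is given, for any $k$ and $\mathbf v\in\mathbb R^k$, by
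$$
\mathcal L_y(\mathbf v)=\gamma(S_y(\mathbf v)),\qquad S_y(\mathbf v)=\sum_{j\ne y}\phi(v_y-v_j).
$$
The *total loss* is $\overline{\mathcal L}(\mathbf v)=\sum_y\mathcal L_y(\mathbf v)$.

We use three immediate properties throughout. Permuting the scores permutes the losses. If $v_y\ge v_j$, then $\mathcal L_y(\mathbf v)\le\mathcal L_j(\mathbf v)$. Deleting entries of $\mathbf v$ does not increase the losses of the remaining entries.

**Definition 2.2.** For $\mathbf p\in\Delta^k$, let $C_{\mathbf p}(\mathbf v)=\sum_yp_y\mathcal L_y(\mathbf v)$ and $C^*_{\mathbf p}=\inf_{\mathbf v}C_{\mathbf p}(\mathbf v)$. The loss is *$k$-calibrated* if
$$
C^*_{\mathbf p}<\inf\{C_{\mathbf p}(\mathbf v):v_y=\max\mathbf v\}\qquad\text{whenever }p_y<\max\mathbf p .
$$

**Definition 2.3.** The loss has a *regret bound* for $k$ classes, with exponent $\alpha\in(0,1]$ and constant $c$, if
$$
\max\mathbf p-p_y\le c\,\big(C_{\mathbf p}(\mathbf v)-C^*_{\mathbf p}\big)^\alpha
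$$
for all $\mathbf p\in\Delta^k$ and all $\mathbf v\in\mathbb R^k$, $y\in[k]$ with $v_y=\max\mathbf v$. The bound is *linear* if $\alpha=1$.

Any regret bound implies $k$-calibration. For continuous losses, Definition 2.3 is equivalent to the usual inequality between excess risks,
$$
R_{01}(\arg\max\circ f)-R_{01}^*\le c\,\big(R_{\mathcal L}(f)-R_{\mathcal L}^*\big)^\alpha ,
$$
for all distributions, score functions and tie-breaking rules. One direction is Jensen's inequality, and the other follows by taking $\mathcal X$ to be a point.

Following Wang and Scott, we say that $\gamma$ satisfies (Gamma-PD) if it is unbounded and $C^1$ with $\gamma'>0$. We say that $\phi$ satisfies (Phi-NDZ) if it is differentiable, $\inf\phi=0$ and $\phi'(0)<0$.

**Theorem 2.4** (Wang and Scott, 2023, Theorem 3.3). *Under (Gamma-PD) and (Phi-NDZ), the loss $\mathcal L^{\gamma,\phi}$ is $k$-calibrated for every $k\ge2$.*

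An instance $I$ of the *Post correspondence problem* is a list $(a_1,b_1),\dots,(a_r,b_r)$ of pairs of words over $\{1,2\}$. A *solution of length* $n\ge1$ is a sequence $\mathbf i\in[r]^n$ with $a_{i_1}\cdots a_{i_n}=b_{i_1}\cdots b_{i_n}$. Let $n(I)$ be the least length of a solution, or $\infty$ if there is none.

**Theorem 2.5.** *Deciding whether $n(I)<\infty$ is $\Sigma^0_1$-complete, that is, equivalent to the halting problem (Post, 1946). It is undecidable already for $r=7$ (Matiyasevich and Sénizergues, 2005). Deciding whether $n(I)\le n$, with $n$ in unary, is NP-complete (Garey and Johnson, 1979, problem SR11).*

## 3 Main results

**Definition 3.1.** A *spline* is a continuous function on an interval that consists of finitely many polynomial pieces of degree at most two, with rational knots and coefficients. It is given to an algorithm as the list of these numbers.

**Theorem 3.2.** *From an instance $I$ one can compute in polynomial time four splines $\gamma,\tilde\gamma,\phi,\tilde\phi$, monotone and non-negative as in Definition 2.1, such that*

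- *$\gamma$ satisfies (Gamma-PD), and $\phi$ is $C^1$ and satisfies (Phi-NDZ);*
- *$\tilde\gamma$ satisfies (Gamma-PD), except that $\tilde\gamma'$ vanishes at one point;*
- *$\tilde\phi$ satisfies (Phi-NDZ), except that it is not differentiable at two nonzero points.*

*With $K=3n(I)+10$, the following hold for every integer $k\ge2$.*

1. *If $k<K$, then $\mathcal L^{\gamma,\phi}$, $\mathcal L^{\tilde\gamma,\phi}$ and $\mathcal L^{\gamma,\tilde\phi}$ have linear regret bounds with constant $3$.*
2. *If $k\ge K$, then neither $\mathcal L^{\tilde\gamma,\phi}$ nor $\mathcal L^{\gamma,\tilde\phi}$ is $k$-calibrated. For each of them, a single score vector minimizes $C_{\mathbf p}$ for two distributions $\mathbf p$ whose most likely labels are unique and different.*
3. *If $k\ge K$, then $\mathcal L^{\gamma,\phi}$ has a regret bound with exponent $1/2$, and none with a larger exponent.*

**Corollary 3.3.** *Consider Gamma-Phi losses given by two splines.*

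1. *For each fixed $k$, $k$-calibration is decidable in polynomial time.*
2. *If $k$ is part of the input, in unary, then $k$-calibration is decidable and coNP-hard.*
3. *The property of being $k$-calibrated for all $k$ is $\Pi^0_1$-complete. It remains undecidable when the number of pieces is at most an absolute constant. No computable function of the loss bounds the first $k$ at which calibration fails.*
4. *Among losses satisfying (Gamma-PD) and (Phi-NDZ), it is undecidable whether a linear regret bound holds for every $k$.*

*The hardness statements in items 2 and 3 hold for each of the two kinds of exception in Theorem 3.2 separately.*

*Proof.* A loss is $k$-calibrated if and only if, for all $\mathbf p$ and $y$ with $p_y<\max\mathbf p$, there are $\mathbf v'$ and $e>0$ such that $C_{\mathbf p}(\mathbf v)\ge C_{\mathbf p}(\mathbf v')+e$ whenever $v_y=\max\mathbf v$. After introducing variables for the values of the splines, this is a first-order sentence over the reals whose number of variables depends only on $k$. Such sentences are decidable, and in polynomial time for a fixed number of variables (Collins, 1975). This gives item 1, decidability in item 2, and membership in $\Pi^0_1$.

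The hardness statements follow from Theorems 2.5 and 3.2. The number of pieces in the construction of Section 5 is bounded in terms of $r$, and we may take $r=7$. A computable bound on the first failure would reduce calibration for all $k$ to finitely many decidable questions. ∎

**Remark 3.4.** By item 2 of Theorem 3.2, the hardness results also hold if $\arg\max$ may be replaced by an arbitrary prediction rule, as in Tewari and Bartlett (2007). For $k=K$, the two distributions have full support, so the failure is not an effect of the boundary of the simplex.

**Remark 3.5.** If ZFC is consistent, then some spline loss is calibrated for all $k$ although ZFC does not prove this. Otherwise, searching in parallel for a proof and for a failing $k$ would decide the problem.

*Proof sketch of Theorem 3.2.* We arrange that $\phi(d)+\phi(-d)=1+\varepsilon W(|d|)$, and that $\gamma$ is the identity outside $(1/4,3/4)$. Up to an affine change and a correction for the top two scores, the total loss is then the energy of $k$ particles on a line with pair potential $W$.

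As long as equally spaced scores minimize the total loss, they also minimize every conditional risk after a permutation, and a linear bound follows (Section 4). We design $W$ so that the only competitor is a chain of scores whose gaps record a solution of $I$ (Section 5). The approximate size of a gap names an instruction, and its exact size stores a real number. This chain wins only if its top two scores are nearly tied (Section 6). A zero of $\gamma'$, or corners of $\phi$, then keep the tie optimal when one label becomes slightly more likely than the other.

Omitted proofs of intermediate results are in the appendix.

## 4 Conditional risks and regret bounds

The first lemma reduces linear regret bounds to a statement about the total loss.

**Lemma 4.1.** *Let $\theta\in[0,1/3]$ and $T_m=\binom m2-\theta(m-1)$. Suppose that $\overline{\mathcal L}\ge T_m$ on $\mathbb R^m$ for all $m\le k$. Suppose also that some $\mathbf v^\circ\in\mathbb R^k$ satisfies $\sum_{j\le m}\mathcal L_j(\mathbf v^\circ)=T_m$ for all $m\le k$. Then $\mathcal L$ has a linear regret bound with constant $3$ for $k$ classes.*

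*Proof.* We may assume that $\mathbf p$ is sorted. With $p_{k+1}=0$ and $A_m=\sum_{j\le m}\mathcal L_j(\mathbf v)$, summation by parts gives
$$
C_{\mathbf p}(\mathbf v)-C_{\mathbf p}(\mathbf v^\circ)=\sum_{m=1}^k(p_m-p_{m+1})(A_m-T_m).
$$
Deleting the entries outside $[m]$ shows that $A_m\ge T_m$.

Now let $v_y=\max\mathbf v$ and $m<y$. Deleting the entries outside $[m]\cup\{y\}$ gives $A_m+\mathcal L_y(\mathbf v)\ge T_{m+1}$. Also $\mathcal L_y(\mathbf v)\le A_m/m$. Hence
$$
A_m-T_m\ge\frac m{m+1}T_{m+1}-T_m=\frac m2-\frac\theta{m+1}\ge\frac13 .
$$
Summing over $m<y$ yields $C_{\mathbf p}(\mathbf v)-C^*_{\mathbf p}\ge(p_1-p_y)/3$. ∎

The second lemma is a routine smoothness estimate, needed only for the first half of item 3 of Theorem 3.2.

**Lemma 4.2.** *Suppose that $\gamma$ and $\phi$ have bounded Lipschitz derivatives, that $\gamma'\ge1/2$, and that $\phi(-d)-\phi(d)\ge d/2$ for $d\in[0,1]$. Then $\mathcal L^{\gamma,\phi}$ has a regret bound with exponent $1/2$ for every $k$.*

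## 5 Construction of the losses

### 5.1 From words to quadratic polynomials

For a word $a$ with letters $\alpha_1,\dots,\alpha_m$, let $\operatorname{val}(a)=\sum_j\alpha_j3^{j-m-1}\in[0,1)$. Then
$$
\operatorname{val}(aa')=3^{-|a'|}\operatorname{val}(a)+\operatorname{val}(a').
$$
Let $H$ be the greatest length of a word in $I$, and let $\lambda=3^{-H-1}$.

We use the following *instructions*. Each instruction $x$ has a cost $q_x(\xi_0,\xi_1,\xi_2,\xi_3)$, where $\xi_j$ stands for the number stored $j$ steps earlier.

| Instruction | Cost |
|---|---|
| $\mathsf{init}_0,\dots,\mathsf{init}_3$ | $0$ |
| $\mathsf{init}_4,\ \mathsf{init}_5$ | $\xi_0^2$ |
| $\mathsf{init}_6$ | $(\xi_0-1)^2$ |
| $\mathsf{left}_i$, $i\in[r]$ | $(\xi_0-3^{-\lvert a_i\rvert}\xi_3-\operatorname{val}(a_i))^2$ |
| $\mathsf{right}_i$, $i\in[r]$ | $(\xi_0-3^{-\lvert b_i\rvert}\xi_3-\operatorname{val}(b_i))^2$ |
| $\mathsf{clock}$ | $(\xi_0-\lambda\xi_3)^2$ |
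| $\mathsf{halt}$ | $(\xi_3-\xi_2)^2-\xi_1^2/4$ |

The *instruction graph* has the arrows
$$
\mathsf{init}_0\to\dots\to\mathsf{init}_6\to\mathsf{left}_i\to\mathsf{right}_i\to\mathsf{clock}\to\mathsf{halt},\qquad\mathsf{clock}\to\mathsf{left}_i\qquad(i\in[r]).
$$
A *program* is a walk $x_0\cdots x_{3n+7}$ from $\mathsf{init}_0$ to $\mathsf{halt}$. We identify it with the sequence $\mathbf i\in[r]^n$ of indices that it uses, and put
$$
Q_{\mathbf i}(\mathbf u)=\sum_{t=4}^{3n+7}q_{x_t}(u_t,u_{t-1},u_{t-2},u_{t-3}),\qquad\mathbf u=(u_1,\dots,u_{3n+7}).
$$

**Lemma 5.1.** *If $\mathbf i$ is not a solution, then $Q_{\mathbf i}\ge0$ everywhere. If it is a solution, then $Q_{\mathbf i}(\mathbf u)<0$ for some $\mathbf u\in[0,1]^{3n+7}$.*

The role of the clock is to make the negative term at $\mathsf{halt}$ smaller than the cost of simulating a solution with errors.

We next write the costs in terms of sums of consecutive variables. Let $\Xi_{jl}=\xi_j+\dots+\xi_l$, with empty sums equal to zero. For $j<l$,
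$$
2\xi_j\xi_l=\Xi_{jl}^2-\Xi_{j+1,l}^2-\Xi_{j,l-1}^2+\Xi_{j+1,l-1}^2 .
$$
Hence, for any rational $\eta>0$, there are univariate rational polynomials $g_{x,j,l}$ of degree at most two such that
$$
\eta\,q_x=\sum_{0\le j\le l\le3}g_{x,j,l}(\Xi_{jl}).\tag{1}
$$
We take all ten of them to be zero when $q_x=0$. We fix $\eta$ so small that every $g_{x,j,l}$ and its derivative are at most $10^{-3}$ in absolute value on $[-9,9]$.

### 5.2 The pair potential

**Types.** A *type* is a pair $(c;x_0\cdots x_e)$. Here $c\in\mathbb Z/5\mathbb Z$ is its *phase*, and $x_0\cdots x_e$ is a walk in the instruction graph that either has four instructions, or has fewer and ends in $\mathsf{halt}$. We draw an arrow from $(c;x_0\cdots x_e)$ to $(c+1;x'_0\cdots x'_{e'})$ if $e\ge1$ and $x_1\cdots x_e$ is a prefix of $x'_0\cdots x'_{e'}$.

The *start type* is $(0;\mathsf{init}_0\cdots\mathsf{init}_3)$, and it has no incoming arrow. The *end types* are the types $(c;\mathsf{halt})$, and they have no outgoing arrow. A walk from the start type to an end type *spells* the program formed by the first instructions of its types. Every program is spelled by exactly one such walk.

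A *block* is a walk $\pi$ of $|\pi|\in\{1,2,3,4\}$ types. Its phases are consecutive and omit at least one residue, so a block is determined by its set of types. If $|\pi|=m$ and the first type of $\pi$ is $(c;x_0\cdots x_e)$, let
$$
g_\pi=\sum_{l=m-1}^{e}g_{x_l,\,l-m+1,\,l}.\tag{2}
$$
Then $|g_\pi|,|g_\pi'|\le0.004$ on $[-9,9]$. If $\pi$ begins with the start type, then $g_\pi=0$.

**Lengths and windows.** Number the types $1,\dots,N_0$, and let $\Lambda=10^4\cdot5^{N_0}$ and $D=4.5\Lambda$. The type $\tau$ with number $j$ has *length* $\ell_\tau=\Lambda+100\cdot5^j$. The length $\ell_\pi$ of a block is the sum of the lengths of its types. By uniqueness of base-5 expansions,
$$
\text{distinct multisets of at most four types have total lengths at least }100\text{ apart.}\tag{3}
$$

The *window* of $\pi$ is $J_\pi=[\ell_\pi-\rho_\pi,\ell_\pi+\rho_\pi]$, where $\rho_\pi=2$ if $|\pi|=1$ and $\rho_\pi=9$ otherwise. Distinct windows are more than $80$ apart, and
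$$
J_\pi\subset(m\Lambda,\,1.02\,m\Lambda)\quad\text{if }|\pi|=m.\tag{4}
$$
A distance is *forbidden* if it lies in $[0,D-1]$ and in no window. In particular, all distances up to $\Lambda$ are forbidden.

**The potential.** Let $w=10^4$, and define constants $c_\pi$ as follows.

| $\pi$ | start type | end type | other single type | two types | three or four types |
|---|---|---|---|---|---|
| $c_\pi$ | $-96$ | $-91$ | $-90$ | $-10$ | $0$ |

Let $\beta$ be the even $C^1$ spline that equals $1-2u^2$ on $[0,\frac12]$, equals $2(1-u)^2$ on $[\frac12,1]$, and vanishes on $[1,\infty)$. For $d\ge0$, set
$$
W(d)=\begin{cases}
c_\pi+g_\pi(u)+\omega_\pi(u)&\text{if }d=\ell_\pi+u\in J_\pi,\\
w&\text{if }d\text{ is forbidden},\\
w-(w+100)\beta(d-D)&\text{if }D-1<d\le D,\\
-100\,\beta(d-D)&\text{if }d>D.
\end{cases}
$$
The *walls* $\omega_\pi\ge0$ are $C^1$ splines chosen so that $W$ has value $w$ and slope $0$ at both ends of $J_\pi$. Unless $\pi$ is the start type, we require that $\omega_\pi(u)=0$ for $|u|\le\rho_\pi-1$. Appendix B gives an explicit choice.

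For the start type we use one of the two walls
$$
\omega(u)=(w+96)\big(1-\beta(u/2)\big),\qquad\tilde\omega(u)=(w+96)\big(|u|-u^2/4\big),
$$
and call the resulting potentials $W$ and $\tilde W$. Both walls vanish at $0$ and increase with $|u|$ on $[-2,2]$. Moreover, $\tilde\omega(u)\ge|u|$ there.

The spline $W$ is $C^1$, and $\tilde W$ has one corner. Both are at least $-100$ everywhere and vanish on $[D+1,\infty)$.

### 5.3 The functions $\phi$ and $\gamma$

Write $W=W_+-W_-$, where
$$
W_+(d)=\int_d^\infty\max(-W',0),\qquad W_-(d)=\int_d^\infty\max(W',0).
$$
Since $W'$ is continuous and piecewise linear, these are non-increasing $C^1$ splines. Fix a positive rational $\varepsilon\le10^{-3}/W_+(0)$. Note that $W_+(0)=w+W_-(0)$.

Define $\sigma$ on $[-1,1]$ by $\sigma(d)=(1-d)^2/2$ and $\sigma(-d)=1-\sigma(d)$ for $d\in[0,1]$. Let
$$
\phi(d)=\begin{cases}
\varepsilon W_+(d)&\text{if }d\ge1,\\
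1-\varepsilon W_-(-d)&\text{if }d\le-1,\\
\phi(1)+\big(\phi(-1)-\phi(1)\big)\sigma(d)&\text{if }|d|<1.
\end{cases}
$$
Then $\phi(1)\le0.001$ and $\phi(-1)\ge0.999$. The spline $\phi$ is $C^1$ and non-increasing, it vanishes on $[D,\infty)$, and $\phi'(0)<0$. It is $1$-Lipschitz on $[-1,1]$. For all $d$,
$$
\phi(d)+\phi(-d)=1+\varepsilon W(|d|).\tag{5}
$$
Define $\tilde\phi$ in the same way from $\tilde W$. It has the same properties, apart from two corners.

For each $m\le4$, exactly one block of $m$ types begins with the start type, because the first seven instructions of a program are fixed. Let $d_m$ be its length, and put
$$
s^*=\phi(0)+\sum_{m=1}^4\phi(d_m)\in[0.5,\,0.505].
$$
Across the start window, both $W$ and $\tilde W$ fall from $w$ to $-96$ at $d_1$ and then rise to $w$. So $W_+(0)$ and $s^*$ are the same for the two potentials.

Let $\kappa=(w-3)/2$ and $\nu=\varepsilon/4$. Let $\chi$ be the odd $C^1$ spline, supported on $[-1,1]$, whose derivative interpolates linearly between the values $1,-\frac12,0$ at the points $0,\frac12,1$. Define
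$$
\gamma(s)=s-\varepsilon\kappa\,\beta\big(5(s-s^*)\big),\qquad\tilde\gamma(s)=\gamma(s)-\nu\,\chi\big((s-s^*)/\nu\big).
$$
Since $\varepsilon\kappa\le10^{-3}$, we have $\frac12\le\gamma'\le2$ and $|\gamma'(s^*+\zeta)-1|\le|\zeta|$. Also $1-\chi'(u)\ge|u|$ on $[-1,1]$. Hence $\tilde\gamma'(s^*)=0$, while $\tilde\gamma'(s^*+\zeta)\ge|\zeta|/\nu-|\zeta|>0$ for $0<|\zeta|\le\nu$. Elsewhere $\tilde\gamma=\gamma$.

The four splines therefore have the regularity claimed in Theorem 3.2. The numbers of types, blocks and pieces are bounded by a polynomial in $r$. All the rationals involved can be chosen with polynomial bit length, so the construction takes polynomial time.

We record three properties of both functions $\Gamma\in\{\gamma,\tilde\gamma\}$:
$$
\Gamma(s)=s\ \text{ for }s\notin(\tfrac14,\tfrac34),\qquad\Gamma(s)\ge s-\varepsilon(\kappa+\tfrac14),\qquad\Gamma(s^*)=s^*-\varepsilon\kappa.\tag{6}
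$$
Since $\chi$ is odd and $1-\beta(u)\ge\min(u^2,1)$, we also have
$$
\Gamma(s^*+\zeta)+\Gamma(s^*-\zeta)-2\Gamma(s^*)=2\varepsilon\kappa\big(1-\beta(5\zeta)\big)\ge\varepsilon\zeta^2\qquad(0\le\zeta\le s^*).\tag{7}
$$

## 6 Proof of Theorem 3.2

Let $\mathcal L=\mathcal L^{\Gamma,\Phi}$ be any of the three losses in the theorem. When $\Phi=\tilde\phi$, the symbols $W$ and $\omega$ below stand for $\tilde W$ and $\tilde\omega$. For $\mathbf v\in\mathbb R^k$, define the *energy* $E$ and the baseline $T_k$ by
$$
E(\mathbf v)=100(k-1)+\sum_{i<j}W(|v_i-v_j|),\qquad T_k=\binom k2-100\varepsilon(k-1).
$$
By (5), $\sum_yS_y=T_k+\varepsilon E$. If $\mathbf v$ is sorted, then $S_y\ge2\Phi(0)\ge1$ for $y\ge3$, and so $\mathcal L_y=S_y$ for these $y$. Thus, for sorted $\mathbf v$ and $k\ge2$,
$$
\overline{\mathcal L}(\mathbf v)-T_k=\varepsilon E(\mathbf v)+\sum_{y=1}^2\big(\Gamma(S_y)-S_y\big).\tag{8}
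$$

### 6.1 Lower bounds on the energy

Let $F(\mathbf v)$ be the number of pairs of entries at a forbidden distance. A sorted vector with $F(\mathbf v)=0$ is *admissible*. Each of its gaps exceeds $\Lambda$ and is of one of three kinds:

- a *typed gap* lies in the window of a single type;
- a *skip* lies in the window of a longer block;
- a *long gap* exceeds $D-1$.

Cutting an admissible vector at its skips and long gaps divides it into *runs*. A run with one entry has energy zero.

**Lemma 6.1.** *Let $\mathbf v$ be a run with $N\ge1$ gaps. Read in one of the two directions, the types of its gaps form a walk $\tau_0\cdots\tau_{N-1}$, and*
$$
E(\mathbf v)\ge9.93-6\,\mathbb I\{\tau_0\text{ is the start type}\}-\mathbb I\{\tau_{N-1}\text{ is an end type}\}.
$$
*If the walk spells a program $\mathbf i$ and the gaps are $\ell_{\tau_t}+u_t$, then $E(\mathbf v)=3+\omega(u_0)+\hat Q_{\mathbf i}(\mathbf u)$, where*
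$$
\hat Q_{\mathbf i}(\mathbf u)=\eta\,Q_{\mathbf i}(\mathbf u)+\sum_{t\ge1}\omega_{\tau_t}(u_t).
$$

*Proof.* A sum of $m\le4$ consecutive gaps is less than $D-1$, so it lies in a window $J_\pi$. It is within $8$ of the total length of the $m$ types, and within $9$ of $\ell_\pi$. By (3), these $m$ types are exactly the types of $\pi$.

The case $m=2$ shows that neighboring types are joined by an arrow. The case $m=3$ shows that three consecutive types have distinct phases, so the direction of the arrows never changes. Hence the types form a walk, and each $\pi$ above is the corresponding part of that walk.

Five consecutive gaps sum to more than $D+1$. The walls of blocks with $|\pi|\ge2$ vanish on $[-8,8]$. Therefore
$$
E(\mathbf v)=\sum_{t=0}^{N-1}(100+c_{\tau_t})-10(N-1)+\sum_{t=0}^{N-1}\omega_{\tau_t}(u_t)+G,
$$
where $G$ is the sum of $g_\pi(u_t+\dots+u_{t+m-1})$ over all blocks $\pi=\tau_t\cdots\tau_{t+m-1}$ of the walk. The first two terms add up to $10$, less $6$ for a start type and less $1$ for an end type.

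The walk determines instructions $x_0,x_1,\dots$, with indices at most $N+2$. Expand $G$ by (2), and collect the terms that belong to the instruction at each position $t'$. For $3\le t'\le N-1$, we obtain each of the ten terms of (1) once, and their sum is $\eta\,q_{x_{t'}}(u_{t'},\dots,u_{t'-3})$. This is non-negative unless $x_{t'}=\mathsf{halt}$. There are at most six other positions. Each of them, and $\mathsf{halt}$, contributes at least $-0.01$. So $G\ge-0.07$.

If the walk spells $\mathbf i$, then no position $t'\ge N$ occurs, and the positions $t'\le3$ contribute zero. In that case $G=\eta Q_{\mathbf i}(\mathbf u)$. ∎

**Lemma 6.2.** *The energy of an admissible vector is at least the sum of the energies of its runs. Every vector satisfies $E(\mathbf v)\ge0.8\,w\,F(\mathbf v)$.*

*Proof.* Let $\mathbf v$ be admissible. Its energy consists of the energies of the runs, a term $100$ for each skip or long gap, and the values of $W$ on pairs from different runs.

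The two entries that bound a long gap contribute at least $-100$. Any other pair that spans a long gap is more than $D+1$ apart, and contributes zero.

Each remaining pair spans a skip and no long gap. By (4), its distance lies in $(m\Lambda,1.02m\Lambda)$, where $m\ge2$ is the total number of types in the blocks of the gaps that it spans. If $m\ge5$, the pair contributes zero. If $m\le4$, admissibility puts its distance in the window of a block of $m$ types, so it contributes at least $-11$. A given skip is spanned by at most six pairs with $m\le4$. Since $66<100$, the first claim follows. In particular, $E(\mathbf v)\ge0$ by Lemma 6.1.

For the second claim we use induction on $F$. Choose an entry with the greatest number $N\ge1$ of partners at a forbidden distance. An interval of length $\Lambda$ contains at most $N+1$ entries. So at most $10(N+1)\le20N$ entries lie within distance $D+1<5\Lambda$ of the chosen one. Deleting it lowers $F$ by $N$, and lowers $E$ by at least $Nw-100\cdot20N=0.8\,wN$. ∎

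### 6.2 Vectors below the baseline

Let $\tau_0\cdots\tau_{3n+7}$ spell a program $\mathbf i$. A *program vector* for $\mathbf i$ is a vector $\mathbf v\in\mathbb R^{3n+10}$ with
$$
v_1-v_3=d_1+z_1,\qquad v_2-v_3=d_1+z_2,\qquad v_{t+2}-v_{t+3}=\ell_{\tau_t}+u_t\quad(1\le t\le3n+7),
$$
where $z_1$, $z_2$ and all $u_t$ lie in $[-2,2]$, and $0\le z_1-z_2<1$. We write $z^-=\min(z,0)$ and $z^+=\max(z,0)$.

**Lemma 6.3.** *Let $\mathbf v\in\mathbb R^k$ be a program vector for $\mathbf i$, and let $\zeta=\Phi(0)-\Phi(v_1-v_2)\in[0,s^*]$. Then*
$$
S_1=s^*-\zeta+\varepsilon\omega(z_1^-),\qquad S_2=s^*+\zeta+\varepsilon\omega(z_2^-),
$$
$$
\sum_{y\ge3}\mathcal L_y(\mathbf v)=T_k-2\Gamma(s^*)+\varepsilon\big(\omega(z_1^+)+\omega(z_2^+)+\hat Q_{\mathbf i}(\mathbf u)\big).
$$
*Consequently $\overline{\mathcal L}(\mathbf v)\ge T_k+\varepsilon\hat Q_{\mathbf i}(\mathbf u)$, with equality if $z_1=z_2=0$.*

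*Proof.* For $y\in\{1,2\}$ and $m\in\{2,3,4\}$, the distance $v_y-v_{m+2}$ lies in $[d_m-8,d_m+8]$. On this interval $W$ is constant, and hence so is $\Phi$. The entries after $v_6$ are more than $D+1$ below $v_y$. By the definition of $W_+$, we have $\Phi(d_1+z)=\Phi(d_1)+\varepsilon\omega(z^-)$ for $|z|\le2$. Finally, (5) gives $\Phi(v_2-v_1)=\Phi(0)+\zeta$. These facts prove the formulas for $S_1$ and $S_2$.

The vector $(v_2,\dots,v_k)$ is admissible and is a single run. Its energy is $3+\omega(z_2)+\hat Q_{\mathbf i}(\mathbf u)$. Adding the entry $v_1$ adds $100+w+(-96+\omega(z_1))-10$. Thus
$$
E(\mathbf v)=2\kappa+\omega(z_1)+\omega(z_2)+\hat Q_{\mathbf i}(\mathbf u).
$$
Subtracting $S_1+S_2$ from $T_k+\varepsilon E(\mathbf v)$ gives the third formula. The last claim follows from (7) and the monotonicity of $\Gamma$. ∎

**Proposition 6.4.** *Let $k\le K$, and let $\mathbf v\in\mathbb R^k$ be sorted with $\overline{\mathcal L}(\mathbf v)<T_k$. Then $k=K$, and $\mathbf v$ is a program vector for a solution of $I$.*

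*Proof.* We have $k\ge2$, because $\overline{\mathcal L}=0=T_1$ when $k=1$.

*Step 1: the top two scores are nearly tied.* Let $m\le2$ be the number of $y$ with $S_y\in(\frac14,\frac34)$. By (6), (8) and Lemma 6.2,
$$
0.8\,w\,F(\mathbf v)\le E(\mathbf v)<m(\kappa+\tfrac14)=\tfrac m2\,(w-2.5).\tag{9}
$$
In particular, $F(\mathbf v)\le1$.

Suppose that $v_1-v_2\ge1$. Then $S_2\ge\Phi(-1)>\frac34$, so $m\le1$, and (9) forces $F(\mathbf v)=0$. At most four other entries then lie within $D$ of $v_1$, so $S_1\le4\Phi(1)<\frac14$. This gives $m=0$, which contradicts (9).

Hence $v_1-v_2<1$, and this is the only pair at a forbidden distance. Also $k\ge3$, since otherwise $E(\mathbf v)=w+100$.

*Step 2: the next gap has the start type.* Both $\mathbf v'=(v_2,v_3,\dots,v_k)$ and $(v_1,v_3,\dots,v_k)$ are admissible. We have
$$
E(\mathbf v)=w+E(\mathbf v')+M,\qquad M=100+\sum_{j\ge3}W(v_1-v_j).\tag{10}
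$$
By (9), $E(\mathbf v')+M<-2.5$. Since $E(\mathbf v')\ge0$, it follows that $M<-2.5$.

If $v_1-v_3$ is a long gap, then $M\ge0$. Otherwise, as in the proof of Lemma 6.2, the nonzero terms of the sum in $M$ come from windows, with at most one term for each block size. If $v_1-v_3$ is a skip, this gives $M\ge100-33$. So $v_1-v_3$ is a typed gap, of type $\tau$ say, and
$$
M\ge100+c_\tau-10-4\cdot0.004 .
$$
The right side is at least $-1.02$ unless $\tau$ is the start type. Hence $\tau$ is the start type, $M\ge-6.02$, and $E(\mathbf v')<3.52$.

*Step 3: the top run spells a solution.* The distance $v_2-v_3$ is not forbidden and is within $1$ of the start window, so it lies in that window. By Lemmas 6.1 and 6.2, the top run of $\mathbf v'$ has energy less than $3.52$. A run that has a gap and does not spell a program has energy at least $3.93$. So the top run spells a program $\mathbf i\in[r]^n$. It does so from the top down, because the start type has no incoming arrow.

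The first $k'=3n+10$ entries of $\mathbf v$ therefore form a program vector $\hat{\mathbf v}$. Any further entries are more than $D+1$ below $v_2$, so $S_1$, $S_2$ and $M$ are the same for $\mathbf v$ and $\hat{\mathbf v}$. By (10) and Lemma 6.2, $E(\mathbf v)\ge E(\hat{\mathbf v})$. Now (8) and Lemma 6.3 give
$$
0>\overline{\mathcal L}(\mathbf v)-T_k\ge\overline{\mathcal L}(\hat{\mathbf v})-T_{k'}\ge\varepsilon\eta\,Q_{\mathbf i}(\mathbf u).
$$
By Lemma 5.1, $\mathbf i$ is a solution. Thus $K\le k'\le k\le K$, and $\mathbf v=\hat{\mathbf v}$. ∎

### 6.3 Conclusion of the proof

**Item 1.** Let $k<K$. By Proposition 6.4, $\overline{\mathcal L}\ge T_m$ on $\mathbb R^m$ for every $m\le k$. Take $\mathbf v^\circ=(0,-D,-2D,\dots)$. We have $\Phi=0$ on $[D,\infty)$, $\Phi(-D)=1-100\varepsilon$, and $\Phi=1$ on $(-\infty,-D-1]$. Hence $\mathcal L_1(\mathbf v^\circ)=0$, and $\mathcal L_y(\mathbf v^\circ)=y-1-100\varepsilon$ for $y\ge2$. Lemma 4.1 applies with $\theta=100\varepsilon$.

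**Items 2 and 3 for $k=K$.** Let $-\mu$ be the minimum of $\hat Q_{\mathbf i}(\mathbf u)$ over $\mathbf i\in[r]^{n(I)}$ and $\mathbf u\in[-2,2]^{3n(I)+7}$. The walls in $\hat Q_{\mathbf i}$ vanish on $[-1,1]$, so $\mu>0$ by Lemma 5.1. Let $\mathbf v^*$ be a program vector with $z_1=z_2=0$ that attains this minimum.

For $0<\delta\le\varepsilon\mu$, put
$$
\mathbf p_\delta=\frac{(1+\delta,1,\dots,1)}{K+\delta},\qquad B_\delta=(K+\delta)\,C_{\mathbf p_\delta}=\overline{\mathcal L}+\delta\mathcal L_1 .
$$
By Lemma 6.3, $B_\delta(\mathbf v^*)=T_K-\varepsilon\mu+\delta\Gamma(s^*)\le T_K$.

Suppose that $B_\delta(\mathbf v)<B_\delta(\mathbf v^*)$. Sorting does not increase $B_\delta$, so we may take $\mathbf v$ to be sorted. Since $\overline{\mathcal L}(\mathbf v)<T_K$, Proposition 6.4 shows that $\mathbf v$ is a program vector. Lemma 6.3, (7) and the choice of $\mu$ then give
$$
B_\delta(\mathbf v)-B_\delta(\mathbf v^*)\ \ge\ Z+\varepsilon\zeta^2-\delta\big(\Gamma(s^*)-\Gamma(s^*-\zeta)\big),\tag{11}
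$$
where
$$
Z=\big[\Gamma(S_1)-\Gamma(s^*-\zeta)\big]+\big[\Gamma(S_2)-\Gamma(s^*+\zeta)\big]+\varepsilon\omega(z_1^+)+\varepsilon\omega(z_2^+)\ \ge\ 0 .
$$
We apply (11) to each of the three losses.

- *The loss $\mathcal L^{\tilde\gamma,\phi}$.* The derivative $\tilde\gamma'$ is Lipschitz and vanishes at $s^*$. So $\tilde\gamma(s^*)-\tilde\gamma(s^*-\zeta)\le c\zeta^2$ for a constant $c>0$. The right side of (11) is non-negative if $\delta\le\varepsilon/c$.

- *The loss $\mathcal L^{\gamma,\tilde\phi}$.* We use $\gamma'\ge\frac12$, the bound $\tilde\omega(z)\ge|z|$, and the fact that $\tilde\phi$ is $1$-Lipschitz on $[-1,1]$. They give
$$
Z\ge\tfrac\varepsilon2\big(|z_1|+|z_2|\big)\ge\tfrac\varepsilon2(v_1-v_2)\ge\tfrac\varepsilon2\zeta .
$$
Since $\gamma'\le2$, the right side of (11) is non-negative if $\delta\le\varepsilon/4$.

- *The loss $\mathcal L^{\gamma,\phi}$.* The right side of (11) is at least $\varepsilon\zeta^2-2\delta\zeta\ge-\delta^2/\varepsilon$.

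In the first two cases, no such $\mathbf v$ exists for small $\delta$, so $\mathbf v^*$ minimizes $C_{\mathbf p_\delta}$. But $v_2^*=\max\mathbf v^*$, while label $1$ is the unique most likely label. Hence the loss is not $K$-calibrated. Since $v_1^*=v_2^*$, the same vector is optimal after the first two probabilities are exchanged. This proves item 2.

In the third case, $C_{\mathbf p_\delta}(\mathbf v^*)-C^*_{\mathbf p_\delta}\le\delta^2/\varepsilon$, while predicting label $2$ has regret $\delta/(K+\delta)$. Letting $\delta\to0$ rules out every exponent above $1/2$. The exponent $1/2$ is attained by Lemma 4.2, because $\phi(-d)-\phi(d)\ge0.998\,(2d-d^2)\ge d/2$ on $[0,1]$. This proves item 3.

**Items 2 and 3 for $k>K$.** Append zeros to $\mathbf p_\delta$, and append to $\mathbf v^*$ entries at least $D$ below its last entry. The first $K$ losses of $\mathbf v^*$ do not change. By the deletion property, $C^*_{\mathbf p_\delta}$ does not decrease. The conclusions about $\mathbf v^*$ therefore persist, and Lemma 4.2 applies to every $k$. ∎

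## 7 Discussion

Theorem 2.4 guarantees calibration for every number of classes. Allowing one zero of $\gamma'$, or two corners of $\phi$, makes the same property undecidable. Stronger sufficient conditions can still be found. However, any that an algorithm can verify must miss some calibrated spline losses, and checking a computable range of $k$ cannot certify calibration in general.

The hard instances can be placed close to a familiar loss. The parameter $\varepsilon$ may be arbitrarily small, and the argument of $\phi$ may be rescaled. The function $\sigma$ may be replaced by any non-increasing $C^1$ spline with $\sigma(d)+\sigma(-d)=1$, $\sigma'(0)<0$ and $\sigma(1)=\sigma'(1)=0$. Only constants in Lemma 4.2 and in the choice of $\delta$ change. So undecidability holds in every uniform neighborhood of the sigmoid loss, $\gamma(s)=s$ and $\phi(d)=1/(1+e^d)$.

Our losses are nevertheless built for the reduction, and they are nonconvex. The result does not preclude a simple criterion for convex losses. The probability gap that witnesses the failure is also very small, and we do not address calibration up to a fixed tolerance. Finally, the construction uses the nonlinearity of $\gamma$ to make a tie affordable for the top two scores only. We leave open whether calibration is decidable for pairwise comparison losses, where $\gamma$ is the identity.

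## Appendix A. Omitted proof from Section 4

*Proof of Lemma 4.2.* Fix $k$. The gradients of the functions $\mathcal L_j$ are Lipschitz, with a constant $c\ge1$. Assume that $p_1=\max\mathbf p$, that $v_y=\max\mathbf v$, and that $\delta=(p_1-p_y)/2>0$. Let $\bar{\mathbf p}$ be obtained from $\mathbf p$ by averaging coordinates $1$ and $y$. Then
$$
C_{\mathbf p}=C_{\bar{\mathbf p}}+\delta(\mathcal L_1-\mathcal L_y),
$$
and so $C_{\mathbf p}(\mathbf v)\ge C^*_{\bar{\mathbf p}}$.

Given $e>0$, choose $\mathbf z$ with $C_{\bar{\mathbf p}}(\mathbf z)\le C^*_{\bar{\mathbf p}}+e$. By symmetry, we may assume that $z_1\ge z_y$. Let $\mathbf z^\pm$ be obtained by adding $\pm d$ to $z_1$, where $d=\delta/(8c)\le1$. Smoothness gives
$$
C_{\bar{\mathbf p}}(\mathbf z^+)\le2C_{\bar{\mathbf p}}(\mathbf z)-C_{\bar{\mathbf p}}(\mathbf z^-)+cd^2\le C^*_{\bar{\mathbf p}}+2e+cd^2 .
$$
Moreover, $S_y(\mathbf z^+)-S_1(\mathbf z^+)\ge\phi(-d)-\phi(d)\ge d/2$, so $\mathcal L_y(\mathbf z^+)-\mathcal L_1(\mathbf z^+)\ge d/4$. Letting $e\to0$, we obtain
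$$
C^*_{\mathbf p}\le C^*_{\bar{\mathbf p}}+cd^2-\frac{\delta d}4\le C_{\mathbf p}(\mathbf v)-\frac{\delta^2}{64c}.\qquad∎
$$

## Appendix B. Omitted proofs from Section 5

*Proof of Lemma 5.1.* Let $a=a_{i_1}\cdots a_{i_n}$ and $b=b_{i_1}\cdots b_{i_n}$. Choose $\mathbf u$ so that every instruction before $\mathsf{halt}$ has cost zero, and set the unused variables to zero. All entries then lie in $[0,1]$, and
$$
(u_{3n+4},\,u_{3n+5},\,u_{3n+6})=(\operatorname{val}(a),\,\operatorname{val}(b),\,\lambda^n).
$$
If $a=b$, this gives $Q_{\mathbf i}(\mathbf u)=-\lambda^{2n}/4<0$.

Now let $a\ne b$, and let $\mathbf u$ be arbitrary. The letters are nonzero ternary digits, so $\operatorname{val}$ is injective. Both values are multiples of $3^{-nH}$, and hence $|\operatorname{val}(a)-\operatorname{val}(b)|\ge3^{-nH}$.

Write $Q_{\mathbf i}=Q'+Q''-u_{3n+6}^2/4$. Here $Q''$ is the total cost of $\mathsf{init}_6$ and the $n$ clock instructions, and $Q'$ is the sum of the other $2n+3$ squares.

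The multipliers $3^{-|a_i|}$ and $3^{-|b_i|}$ are at most $1$. So $|\operatorname{val}(a)-\operatorname{val}(b)|$ is at most the sum of the absolute values of the $2n+3$ quantities squared in $Q'$. By the Cauchy–Schwarz inequality,
$$
Q'\ge\frac{9^{-nH}}{2n+3}\ge\lambda^{2n}.
$$
Similarly, $u_{3n+6}=\lambda^n+\sum_{j=0}^n\lambda^{n-j}e_j$, where $\sum_je_j^2=Q''$. Hence
$$
u_{3n+6}^2\le2\lambda^{2n}+\frac{2Q''}{1-\lambda^2}\le2\lambda^{2n}+4Q''.
$$
Together, these bounds give $Q_{\mathbf i}(\mathbf u)\ge\lambda^{2n}/2>0$. ∎

*Construction of the walls.* Parametrize either outer unit interval of $J_\pi$ by $[0,1]$, moving outward. We need a non-negative $C^1$ spline with value and slope zero at $0$, and with a prescribed value $A\ge w-1$ and slope $A'\in[-1,1]$ at $1$.

Let its derivative interpolate linearly between the values $0$, $2A-A'/2$ and $A'$ at the points $0$, $\frac12$ and $1$. This derivative has integral $A$. The spline increases from zero on $[0,\frac12]$. On $[\frac12,1]$ it is concave with positive endpoint values. It is therefore non-negative. ∎
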